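# FROM TWO RANDOMIZED ROUNDS TO LINEAR DEPTH: WORST-CASE ACCURACY THRESHOLDS FOR PARALLEL MASKED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much model error can a shallow masked sampler survive? We consider coherent heads, which are the conditionals of one model $R$. Draws within a round are independent and permanent, and the policy may be randomized, adaptive and fully informed. Suppose the exact heads of a target $P$ on $N$ coordinates admit a randomized two-round sampler with total variation (TV) error $1/N$. In the worst case over such targets and finite alphabets, the critical value of $\mathrm{KL}(P\|R)$ is $2^{-(1+o(1))N}$ at every depth $2\le K=o(N)$. A divergence of $2^{-(1+\delta)N}$ always preserves two rounds. Yet for one such target, on $O_\delta(N^5)$ symbols, uniform noise of weight below $2^{-(1-\delta)N}$ forces every policy to use $\Omega_\delta(N)$ rounds. A binary example forces $\Omega((N/\log N)^{1/5})$ rounds at stretched-exponential divergence.

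Targets with an exact *deterministic* $L$-round sampler behave differently. Their worst-case critical budget at fixed depth $K\ge L$ is $\Theta(N^{-1/\lfloor K/L\rfloor})$. For small budgets $B$ and $L\le N^{1/8}$, their worst-case depth is $\Theta(L(1+\log N/\log(1/B)))$. These two lower bounds use five symbols, one of which the target never emits.

## 1 INTRODUCTION

Masked generative models are trained to predict hidden coordinates from visible ones (Shi et al., 2024; Sahoo et al., 2024). A parallel sampler draws several coordinates independently from these predictions in each round. When the predictions are the conditionals of a single law $R$, serial sampling returns $R$. Parallel sampling can turn a small error in $R$ into a large error in the output.

Anonymous (2027) quantified this effect for $n$ independent noisy pairs, a target with an exact two-round sampler. For models with exchangeable mismatch bits, the critical KL budget at depth $K$ is of order $n^{-1/[2(K-1)]}$. Some models with logarithmically vanishing KL need $\Omega(\log n/\log\log n)$ rounds. That paper leaves more complex targets open, including whether their exponent can be obtained by shifting $K$ (its Appendix L.2). This suggests the following question.

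> If all we know is that the target has a shallow sampler, how many rounds can a nearly correct coherent model force?

The answer depends on whether the shallow sampler needs to randomize its batches.

### 1.1 OUR RESULTS

**Main result (informal; Theorems 2 and 3).** For targets with a randomized two-round sampler of TV error $1/N$, the worst-case critical KL budget is

$$2^{-(1+o(1))N}.$$

Exponentially below this scale, two rounds remain accurate. Exponentially above it, one target and one model over a polynomial alphabet force linear depth on every policy. Thus both the depth and the exponential rate are optimal, the former up to a constant factor.

**Binary targets.** The obstruction does not require a growing alphabet. Theorem 5 forces polynomial depth on binary strings, with heads that are also uniformly accurate on the target's support.

**Deterministic samplers.** If the target has an exact deterministic $L$-round sampler, model error multiplies the depth by about $\log N/\log(1/B)$ in the worst case (Theorem 6). The fixed-depth exponent is governed by $\lfloor K/L\rfloor$, so no shift of $K$ describes all such targets.

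The table lists the lower bounds at a fixed TV accuracy $\varepsilon\in(0,1)$. Each covers all policies.

| Sampler with exact heads | Symbols | $\mathrm{KL}(P\Vert R)$ | Rounds forced |
|---|---|---|---|
| Deterministic, 2 rounds (Anonymous, 2027) | 2 | $O((\log N)^{-\zeta})$ | $\Omega(\log N/\log\log N)$ |
| Randomized, 2 rounds, error $1/N$ | $O_\delta(N^5)$ | $2^{-(1-\delta)N}$ | $\Omega(N)$ |
| Randomized, 2 rounds, error $1/N$ | 2 | $e^{-\Omega((N/\log N)^{2/5})}$ | $\Omega((N/\log N)^{1/5})$ |
| Deterministic, $L\le N^{1/8}$ rounds | 5 | $B\le\varepsilon^2/4$ | $\Omega(L(1+\log N/\log(1/B)))$ |

## 2 MODEL: SHALLOW TARGETS AND COHERENT ERRORS

Logarithms are natural unless a base is shown. The target $P$ and the model $R$ are laws on $\Sigma^N$, with $\Sigma$ finite. A *context* $x_C$ assigns values to a set $C$ of coordinates, and $R(x_C)$ is its marginal probability. The *head* $R_i(\cdot\mid x_C)$ is the conditional law of coordinate $i\notin C$. Heads at null contexts are arbitrary.

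We measure model error by $\mathrm{KL}(P\|R)$. By the chain rule, this equals the total excess masked-prediction loss (Anonymous, 2027, Appendix A). The following interface is also taken from that paper.

**Definition 1 (Policy).** In each round, a policy selects unrevealed coordinates using the history and a private seed. Their values are drawn independently from the heads at the current context and are never changed. The class $\Pi_K$ consists of the policies that always finish within $K$ rounds. A policy may depend on both $P$ and $R$.

Write $Q_R^\pi$ for the output law under the heads of $R$, averaged over the seed, and put

$$d_K(P,R)=\inf_{\pi\in\Pi_K}\mathrm{TV}(P,Q_R^\pi).$$

**Two classes of shallow targets.** Both classes allow any finite alphabet.

- $\mathcal R_N$ contains the targets with $d_2(P,P)\le1/N$.
- $\mathcal D_{N,L}$ contains the targets for which some deterministic $\pi\in\Pi_L$ has $Q_P^\pi=P$.

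Noisy pairs belong to both classes, with $L=2$.

**The minimax quantities.** For a class $\mathcal C$, define

$$\mathcal E(\mathcal C,K,B)=\sup_{P\in\mathcal C}\ \sup_{R:\,\mathrm{KL}(P\|R)\le B}d_K(P,R).$$

The *critical budget* $B^*(\mathcal C,K,\varepsilon)$ is the supremum of the $B$ with $\mathcal E\le\varepsilon$. The *worst-case depth* $K^*(\mathcal C,B,\varepsilon)$ is the least $K$ with $\mathcal E\le\varepsilon$.

## 3 THE CRITICAL BUDGET FOR RANDOMIZED TWO-ROUND TARGETS

### 3.1 WARM-UP: THE FIRST BATCH CAN CHOOSE A HIDDEN SET

Let coordinate $0$ hold a random tag from a large set. Coordinates $1,\dots,n$ copy this tag, except on a uniformly random $k$-set $S$, where they hold distinct new tags. All marginals are uniform.

A sampler can choose $S$ itself and reveal $S\cup\{0\}$ in one round. The independent draws are almost certainly distinct. The exact heads then infer that the chosen set is the hidden set, and a second round completes the sample.

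The context after round one is roughly $\binom nk$ times less likely under $P$ than under uniform noise. If the model contains uniform noise of weight much larger than $1/\binom nk$, its second-round heads are essentially uniform. This defeats one sampler. To defeat all of them, we must make it slow to discover $S$ in any other way.

### 3.2 THE THRESHOLD AND ITS WITNESS

**Theorem 2 (Critical exponential rate).** *Fix $\varepsilon\in(0,1)$, and let $2\le K_N=o(N)$. Then*

$$B^*(\mathcal R_N,K_N,\varepsilon)=2^{-(1+o(1))N}.$$

**The target.** Fix $\delta\in(0,1)$. Choose an integer $a\ge2$ so that $\xi=1/a$ satisfies

$$H_2(\xi)-\log_2(1-\xi)\le\delta/4,\tag{1}$$

where $H_2$ is the binary entropy in bits. Put $n=N-1$, $k=\lfloor n/2\rfloor$ and $T=(a-1)N^3$. Let $\mathbb F$ be a field with $2n\le|\mathbb F|<4n$, and fix distinct points $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\mathbb F$.

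A symbol is a triple (tag, label, value) in $\Sigma=[aN^3]\times[n]\times\mathbb F$. The target uses only $\Gamma=[T]\times[n]\times\mathbb F$, so a fraction $\xi$ of the symbols is *unused*. Draw the following independently:

- a uniform $k$-set $S\subset[n]$;
- a uniform polynomial $f$ over $\mathbb F$ of degree less than $k$;
- uniformly random distinct tags $t_i\in[T]$ for $i\in S\cup\{0\}$;
- independent uniform labels $\sigma_0,\dots,\sigma_n\in[n]$, and a uniform $v_0\in\mathbb F$.

The target $P$ is the law of $(X_0,\dots,X_n)$, where

$$X_0=(t_0,\sigma_0,v_0),\qquad X_i=\begin{cases}(t_i,\sigma_i,f(\alpha_i)),&i\in S\quad(\textit{private}),\\ (t_0,\sigma_i,f(\beta_{\sigma_i})),&i\in[n]\setminus S\quad(\textit{pooled}).\end{cases}\tag{2}$$

**The model.** Let $U$ be uniform on $\Sigma^N$, and set

$$R=(1-w)P+wU,\qquad w=2^{-(1-\delta)N-1}.\tag{3}$$

**Theorem 3 (Linear all-policy lower bound).** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $N$, the laws (2) and (3) satisfy $P\in\mathcal R_N$, $\mathrm{KL}(P\|R)\le2^{-(1-\delta)N}$, and*

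$$d_K(P,R)\ge1-e^{-cN/K}-1/N\qquad(1\le K\le cN).$$

The model is positive and does not depend on $K$. The bound also applies to expected depth. Indeed, Lemma 8 of Anonymous (2027) states that, for a positive model, an almost surely finishing policy with TV error at most $\varepsilon$ uses at least $K[d_K(P,R)-\varepsilon]_+$ rounds on average. Here this is $\Omega_{\delta,\varepsilon}(N)$.

**Proposition 4 (Preserving every policy).** *For any finite alphabet, any policy $\pi$, and $\mathrm{KL}(P\|R)\le B$ with $B>0$,*

$$\mathrm{TV}(P,Q_R^\pi)\le2\,\mathrm{TV}(P,Q_P^\pi)+2N(2^NB)^{1/3}.$$

These two statements prove Theorem 2. For each fixed $\delta$, the minimax error tends to one at $B=2^{-(1-\delta)N}$ and to zero at $B=2^{-(1+\delta)N}$.

## 4 TECHNICAL OVERVIEW

### 4.1 LOWER BOUND: A DILEMMA IN THE FIRST ROUND

**A large first batch activates the noise.** If the batch has nearly $k$ coordinates, its distinct tags specify nearly all of $S$. The resulting context is about $2^{-N}$ times as likely under $P$ as under $U$. The noise then dominates the posterior for the next $\Omega(N/\log N)$ draws, and one of them is almost certainly an unused symbol.

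**A smaller first batch leaves the polynomial unknown.** Once any coordinate is visible, the target's heads copy a visible tag with constant probability. The policy can therefore no longer avoid pooled coordinates. Until $k$ coordinates are visible, two pooled draws in one round may pick the same new label and assign it different values. A batch of size $h$ avoids this with probability at most about $e^{-ch^2/N}$. Revealing $\Omega(N)$ further coordinates in $K$ rounds thus succeeds with probability $e^{-\Omega(N/K)}$.

Both failures put the output outside the support of $P$, so averaging over seeds cannot hide them. Appendix B gives the proof.

### 4.2 UPPER BOUND: THERE ARE ONLY $2^N$ VISIBLE SETS

The loss controls the heads at each fixed visible set, on average over target values. A randomized policy can correlate its visible set with its output. At worst, it finds the least accurate of the $2^N$ sets.

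*Proof of Proposition 4.* Put $\eta=(2^NB)^{2/3}$. Call $x$ *bad* if $P(x)=0$, or if $\mathrm{KL}(P_i(\cdot\mid x_C)\|R_i(\cdot\mid x_C))>\eta$ for some $C$ and $i\notin C$. For each fixed $(C,i)$, the chain rule bounds the $P$-expectation of this divergence by $B$. Markov's inequality and a union bound give $P(\text{bad})\le N2^NB/\eta$.

Run $\pi$ with both sets of heads and the same seed. Couple the draws maximally until the first disagreement. By Pinsker's inequality, a first disagreement at a head of divergence at most $\eta$ has total probability at most $N\sqrt{\eta/2}$. A first disagreement at any other head, or at a $P$-null context, means that the exact-head run ends in a bad output. Hence

$$\mathrm{TV}(Q_P^\pi,Q_R^\pi)\le N\sqrt{\eta/2}+N2^NB/\eta+\mathrm{TV}(P,Q_P^\pi).$$

Substitute $\eta$ and apply the triangle inequality. ∎

## 5 POLYNOMIAL DEPTH FOR BINARY TARGETS

**Theorem 5 (Binary lower bound).** *There is an absolute constant $c>0$ with the following property. For all large $N$ and $2\le K\le(N/\log N)^{1/5}$, there are a binary target $P\in\mathcal R_N$ and a positive model $R$, depending on $K$, such that*

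$$\mathrm{KL}(P\|R)\le\exp\Big(-\frac{cN}{K^3\log N}\Big),\qquad d_K(P,R)\ge1-\exp\Big(-\frac{cN}{K^5\log N}\Big)-\frac1N.$$

*If $K\ge3\log_2N$, every model head is also within TV distance $1/K$ of the target head at every context of positive target probability.*

Taking $K$ to be a small multiple of $(N/\log N)^{1/5}$ gives the third row of the table. For fixed $K$, Theorem 5 and Proposition 4 place the binary value of $\log(1/B^*)$ between $\Omega(N/\log N)$ and $O(N)$.

The target consists of many rows, each containing one exceptional block of bits. A policy must either search many blocks per row, which risks finding two exceptions, or locate many exceptions suspiciously early. The latter activates a rare model component that predicts further exceptions. Appendix C gives the proof.

## 6 DETERMINISTIC DEPTH IS MULTIPLIED

**Theorem 6 (Exact deterministic samplers).** *Fix $\varepsilon\in(0,1)$.*

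*(a) For fixed integers $K\ge L\ge1$,*

$$B^*(\mathcal D_{N,L},K,\varepsilon)=\Theta_{K,L,\varepsilon}\big(N^{-1/\lfloor K/L\rfloor}\big).$$

*(b) For all large $N$, uniformly over $1\le L\le N^{1/8}$ and $0<B\le\varepsilon^2/4$,*

$$K^*(\mathcal D_{N,L},B,\varepsilon)=\Theta_\varepsilon\Big(L\Big(1+\frac{\log N}{\log(1/B)}\Big)\Big).$$

*Five symbols suffice for the lower bounds on the error.*

In particular, at a small constant budget, some exact two-round targets need $\Omega(\log N)$ rounds. The theorem follows from two finite statements, which Appendix F combines.

**Proposition 7 (Refining a schedule).** *Let $\pi\in\Pi_L$ be deterministic, and let $q\ge2$ and $r\ge1$ be integers with $q^r\ge N$. For every $R$ there is a deterministic $\pi'\in\Pi_{Lr}$ with*

$$\mathrm{KL}(P\|Q_R^{\pi'})\le\mathrm{KL}(P\|Q_P^\pi)+2q\,\mathrm{KL}(P\|R).$$

The proposition can be applied to each seed separately. Thus the fragility in Theorems 3 and 5 concerns accuracy that appears only after averaging over seeds.

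**Proposition 8 (Finite all-policy lower bound).** *Let $L,K,r,u\ge1$ and $q\ge2$ be integers, and let $0<B\le1$. Let $m=2^k$ be the least power of two with $m\ge32LK$, and put $G=4um^2$. If $N\ge GLmkq^r$, there are $P\in\mathcal D_{N,L}$ and $R$ on five symbols such that $\mathrm{KL}(P\|R)\le B$ and*

$$d_K(P,R)\ge1-2e^{-u}-\exp\Big[-\frac{B(q-1)\big(L(r+1)-K\big)}{32Lr}\Big].\tag{4}$$

*If $K<L$, the last term may be omitted.*

**Why the stages cannot overlap.** Rare model errors at $r$ scales force each stage to take $r+1$ rounds. A policy could otherwise pay these costs concurrently, by starting small pilot samples in later stages. The construction prevents this. Each stage is locked by a key that depends on the entire preceding stage, and a locked stage can be searched safely only one group at a time.

## 7 RELATED WORK AND DISCUSSION

**The closest result.** Anonymous (2027) introduced the question of preserving shallow sampling throughout a coherent KL neighborhood. From that paper we take the use of rare mixture components, a ladder of error rates, geometric batch sizes, and one output test for all policies. To our knowledge, its $\Omega(\log n/\log\log n)$ bound was the strongest all-policy depth bound for a two-round target and a coherent model of vanishing KL.

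**Randomized schedules.** Li, Jin and Wei (2026) showed that a random first batch can select a component of a hidden mixture and outperform every deterministic adaptive rule. Our two-round samplers use their mechanism. They also prove robustness to logit errors measured along the schedules' own histories. Theorem 3 shows that joint KL is no substitute for that assumption at budgets above $2^{-(1-\delta)N}$.

Wu (2026) separates KL before and after averaging over schedules, and proves $\Omega(\log\log N)$ bounds against randomized policies through survival probabilities. That paper also observes that prediction error can spoil an exact-head schedule's rate. Our bounds use survival probabilities too, and allow the policy to be redesigned for the erroneous model.

**Other lower bounds.** Wen et al. (2026) prove depth bounds for deterministic policies under KL error. Their examples include permutations and one-hot blocks, which motivate our collision arguments. Those targets are already deep under their criterion with exact heads. The query lower bounds of Anari et al. (2024) and Chen and Wang (2026) instead rely on the target being unknown. The polynomial in (2) is the secret-sharing device of Shamir (1979). Appendix D uses the standard separation of dependence error from prediction error (Ben-Hamu et al., 2025).

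**Scope and limitations.** The results are worst-case statements about constructed targets. In Theorems 3 and 5, the exact-head sampler is randomized and has error up to $1/N$. Proposition 7 rules out such bounds for exact deterministic two-round samplers. Linear depth and the sharp rate $2^{-N}$ are proved for polynomial alphabets, and the optimal binary depth remains open. Theorem 6 does not determine the exponent for binary targets or for heads bounded away from zero. Candidate rejection and remasking lie outside Definition 1.

## A VALID OUTPUTS AND CHARGES

Each lower bound fixes a set $\mathcal V\subseteq\operatorname{supp}P$. A context is *valid* if it extends to a point of $\mathcal V$. An event is *fatal* if it makes the context invalid. We have

$$\mathrm{TV}(P,Q_R^\pi)\ge P(\mathcal V)-Q_R^\pi(\mathcal V).$$

The last probability is an average over seeds. It therefore suffices to bound it for deterministic policies, and we may delete their empty rounds.

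**Lemma 9 (Charges).** *Assign to each round that starts at a valid context a charge $\lambda\ge0$, determined by the history. Suppose the context remains valid with conditional probability at most $e^{-\lambda}$. Then*

$$\Pr(\text{valid output and total charge}\ge H)\le e^{-H}.$$

*If a round contains conditionally independent fatal events of probabilities at least $p_j$, one may take $\lambda=\sum_jp_j$.*

*Proof.* The indicator of validity, multiplied by the exponential of the accumulated charge, is a nonnegative supermartingale starting at one. Apply Markov's inequality. The last assertion follows from $1-p\le e^{-p}$. ∎

We repeatedly use that $R\ge(1-w)P$ implies $\mathrm{KL}(P\|R)\le-\log(1-w)$, which is at most $2w$ for $w\le1/2$. In Appendices C and E, surplus coordinates are independent and uniform under both laws. They affect none of the arguments.

## B PROOF OF THE LINEAR LOWER BOUND

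The KL bound in Theorem 3 follows from (3). Recall that the values of $f$ at any $k$ distinct points are independent and uniform. In particular, every marginal of $P$ is uniform on $\Gamma$.

### B.1 TWO ROUNDS WITH EXACT HEADS

Choose a uniform $k$-set $S'$ and reveal $S'\cup\{0\}$. The tags are distinct except with probability at most $\binom{k+1}2/T\le1/N$. Conditional on distinctness, the batch has its target law given $S=S'$.

This context determines $S$, $t_0$ and $f$. The remaining coordinates are functions of their own independent labels, so the second round samples them exactly. Since $S'$ is uniform, the output conditional on distinctness has law $P$. Hence $P\in\mathcal R_N$.

### B.2 THE MODEL HEADS

Take $\mathcal V=\operatorname{supp}P$. At a valid context,

$$R_i(\cdot\mid x_C)=(1-\omega)P_i(\cdot\mid x_C)+\omega\,\mathrm{Unif}(\Sigma),\qquad\omega=\frac{wU(x_C)}{R(x_C)}.$$

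Each draw is an unused symbol, and hence fatal, with probability $\omega\xi$. Fix a deterministic policy in $\Pi_K$, and let $d\ge1$ be the size of its first batch.

### B.3 A LARGE FIRST BATCH

Suppose $d\ge(1-\xi)k$. Two first-round draws share a tag in $[T]$ with probability at most $\binom N2/T\le1/(2N)$. Consider a valid first-round context $x_C$ with distinct tags.

At most one coordinate in $C$ carries $t_0$, so at least $d-1$ coordinates in $C$ are private. In particular, $d\le k+1$. At most $d\binom n{k-d+1}$ hidden sets are compatible with the context. Given one of them:

- the tags have probability $1/[T(T-1)\cdots(T-d+1)]\le2T^{-d}$;
- the labels have probability $n^{-d}$;
- given the labels, the values have probability at most $|\mathbb F|^{-(d-1)}$.

Since $U(x_C)=(1-\xi)^d|\Gamma|^{-d}$, we obtain

$$\frac{P(x_C)}{U(x_C)}\le2d\,|\mathbb F|\,(1-\xi)^{-d}\,\frac{\binom n{k-d+1}}{\binom nk}\le2^{-(1-\delta/3)N}$$

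for large $N$. The last step uses (1), together with $\binom nk\ge2^n/(n+1)$ and $\binom nj\le2^{H_2(\xi)n}$ for $j\le\xi n$. Thus $P(x_C)/(wU(x_C))\le2^{-\delta N/2}$.

Revealing another coordinate multiplies this ratio by at most $|\Sigma|$. Put $J=\lfloor\delta N/(2\log_2|\Sigma|)\rfloor=\Theta_\delta(N/\log N)$. At least $n-k\ge J$ coordinates remain.

Order the subsequent draws by round. Each of the first $J$ uses a context containing fewer than $J$ additional coordinates. While the context is valid, it therefore has $\omega\ge1/2$. Consequently

$$Q_R^\pi(\mathcal V)\le\frac1{2N}+(1-\xi/2)^J\le\frac1N.$$

### B.4 A SMALLER FIRST BATCH

Suppose $d<(1-\xi)k$. Consider any valid context with

$$1\le|C|\le(1-\xi/2)k.\tag{5}$$

Call a tag or label *old* if it appears in $x_C$, and *new* otherwise.

**The common tag is probably old.** If $0\in C$ or some tag repeats, then $t_0$ is certainly old. Otherwise, either $C\subseteq S$, or exactly one coordinate of $C$ is pooled.

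Each of these $|C|+1$ hypotheses gives $x_C$ the same likelihood. Indeed, the tags are uniformly distinct, and the values evaluate $f$ at fewer than $k$ distinct points. The prior odds of a specified pooled coordinate against $C\subseteq S$ are

$$\frac{n-k}{k-|C|+1}\ge1.$$

Hence $t_0$ is old with conditional probability at least $1/2$ under $P$.

**An unrevealed coordinate may be pooled.** Given $x_C$ and $S\cap C$, the rest of $S$ is uniform among the unrevealed coordinates in $[n]$. At least $n-k-|C|\ge\xi k/2$ of these are pooled. Each is therefore pooled with probability at least $\xi k/(2n)\ge\xi/5$. Whether $t_0$ is old depends only on $C$ and $S\cap C$, so the two probability bounds multiply.

A pooled coordinate has an independent uniform label. If that label is new, its value is uniform, because $|C|<k$. Put $p=\xi/20$. When $\omega\le1/2$, every unrevealed $i\in[n]$, new label $\sigma$ and value $v$ thus satisfy

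$$R_i(\text{old tag, label }\sigma,\text{ value }v\mid x_C)\ge\frac p{n|\mathbb F|}.\tag{6}$$

**Conflicting draws are fatal.** A private tag appears only once in a valid output. Two draws in $[n]$ with old tags must therefore both be pooled. If they have the same label and different values, the context is invalid.

Let $I$ be the selected batch, and put $h=\lfloor\min(k,|I\setminus\{0\}|)/2\rfloor$. We claim that the following charge is admissible:

$$\lambda=\frac{p^2h^2}{16n}.\tag{7}$$

If $\omega\ge1/2$, the probability of avoiding unused symbols is at most $(1-\xi/2)^{2h}\le e^{-\lambda}$.

Otherwise, take two disjoint sets of $h$ coordinates in $I\setminus\{0\}$. Let $Y$ count the distinct new labels drawn with old tags in the first set. Expose these draws in order. At least $n-|C|-h\ge n/4$ labels are always available. By (6), $Y$ stochastically dominates $\mathrm{Bin}(h,p/4)$.

Given the first set, each draw in the second conflicts with it independently, with probability at least $pY/(2n)$. Put $z=ph/(2n)\le1$. The probability of no conflict is at most

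$$\mathbb Ee^{-zY}\le\Big(1-\frac p4(1-e^{-z})\Big)^h\le e^{-pzh/8}=e^{-\lambda}.$$

This proves the claim.

**Summing the charges.** On any valid trajectory, the rounds that start in the range (5) reveal more than $\xi k/2$ coordinates in total. Their values of $h$ therefore satisfy

$$\sum h\ge\frac{\xi k/2-1-K}2\ge\frac{\xi k}8,$$

provided $K\le cN$ with $c$ small. By Cauchy–Schwarz and (7), their total charge is at least

$$\frac{p^2\xi^2k^2}{1024\,nK}\ge\frac{cN}K,$$

after decreasing $c$. Lemma 9 gives $Q_R^\pi(\mathcal V)\le e^{-cN/K}$. Together with B.3, this proves Theorem 3. ∎

## C PROOF OF THE BINARY LOWER BOUND

### C.1 THE TARGET AND THE MODEL

Set

$$m=384K^2,\qquad s=\lceil2\log_2N\rceil+1,\qquad G=\Big\lfloor\frac N{ms}\Big\rfloor,$$

$$\rho=\frac1{4K},\qquad\gamma=\frac1{16K},\qquad w=e^{-G/(8K)}.$$

There are $G$ rows, each with $m$ slots of $s$ bits. Let $W_0$ be uniform on $\{0^s,1^s\}$, and let $W_1$ be uniform on $\{0,1\}^s$.

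Under the row law $\mu$, one uniformly chosen slot has law $W_1$ and the others have law $W_0$, independently. Under the row law $\kappa$, all slots are independent with law $(1-\rho)W_0+\rho W_1$. Define

$$P=\mu^{\otimes G},\qquad\nu=((1-\gamma)\mu+\gamma\kappa)^{\otimes G},\qquad R=(1-w)P+w\nu.$$

The model is positive. Since $G=\Theta(N/(K^2\log N))$, the bound $\mathrm{KL}(P\|R)\le2w$ has the required form.

For the exact-head sampler, choose one slot uniformly in each row. In round one, reveal that whole slot and one bit of every other slot. These draws have their target law given the chosen slots. If every chosen slot is nonconstant, round two completes the other slots correctly. The error is at most $G2^{1-s}\le1/N$.

Let $\mathcal V$ consist of the outputs with exactly one nonconstant slot per row. Then $P(\mathcal V)\ge1-1/N$.

### C.2 POSTERIOR WEIGHTS

A slot is *tested* once at least two of its bits are visible, and *split* if its visible bits disagree. A row is *resolved* if it has a split slot. A second split in a row is fatal.

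For an unsplit slot with $u_j$ visible bits, put

$$b_j=\min(1,2^{1-u_j}),\qquad\phi_j=1-\rho+\rho b_j.$$

Here $b_j$ is the likelihood ratio of $W_1$ to $W_0$. At a context of positive target probability, the likelihood ratio of $\kappa$ to $\mu$ in row $g$ is

$$\Lambda_g=\begin{cases}\rho m\prod_{j\ne z}\phi_j,&\text{if slot }z\text{ is split},\\ \bar b^{-1}\prod_j\phi_j,&\text{if the row is unresolved},\end{cases}\tag{8}$$

where $\bar b=m^{-1}\sum_jb_j$.

Put $\ell_g=1-\gamma+\gamma\Lambda_g$ and $a_g=\gamma\Lambda_g/\ell_g$. The posterior weight $\omega$ of $\nu$ has odds at least $w\prod_g\ell_g$. A model head in row $g$ mixes the $\mu$-head and the $\kappa$-head, with weight $\omega a_g$ on the latter.

Both heads are fair in an empty or split slot. In any other slot, the probability of disagreeing with the visible bits is

$$\frac{\rho b_j}{2\phi_j}\ \text{ under }\kappa,\qquad\frac{b_j}{2m\bar b}\ \text{ under }\mu\text{ in an unresolved row}.\tag{9}$$

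It is zero under $\mu$ in a resolved row.

This also proves the uniform head bound. In a resolved row, or when $\bar b\ge1/2$, both disagreement probabilities are at most $1/K$. In the remaining case, (8) gives

$$\omega a_g\le\Lambda_g\le2^{s-1}e^{-\rho m/2}=2^{s-1}e^{-48K}\le1/K,$$

provided $K\ge s$.

### C.3 EVERY VALID TRAJECTORY HAS A LARGE CHARGE

We use two kinds of fatal event.

- In an unresolved row, group the slots that become tested in this round into disjoint pairs, leaving at most one over. Each such slot splits with probability at least $1/(2m)$. This follows from (9) if it had one visible bit, and from fairness if it had none. Charge $1/(4m^2)$ per pair.
- In a resolved row, charge each unsplit slot its probability of splitting.

These events involve disjoint draws, so Lemma 9 applies.

On a valid trajectory, call a row *early* if at most $2K$ of its slots are tested at the end of the round that resolves it. Otherwise call it *late*.

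**At least half the rows are late.** Each late row supplies at least $(2K-K)/2$ charged pairs. The total charge is at least $GK/(16m^2)$.

**At least half the rows are early.** Some round resolves a set $\mathcal G$ of at least $G/(2K)$ early rows. Put $\Phi=\sum_{g\in\mathcal G}\log\ell_g$. Immediately after that round, (8) gives

$$\ell_g\ge\gamma\rho m(1-\rho)^{2K}\ge3\qquad(g\in\mathcal G).$$

Hence $\Phi\ge G/(2K)$. At termination, $\Lambda_g\le\rho m(1-\rho/2)^{m-1}\le96Ke^{-47K}\le1$, so $\Phi\le0$.

Every row always has $\ell_g\ge1-\gamma\ge e^{-2\gamma}$. The posterior odds of $\nu$ are therefore at least $\exp(\Phi-G/(4K))$. Thus $\omega\ge1/2$ whenever $\Phi\ge G/(4K)$.

Consider a subsequent round starting with $\omega\ge1/2$, and a row $g\in\mathcal G$. Put $y_j=\rho b_j/(2\phi_j)$ for each unsplit slot that receives a bit and is tested after the round. Put $y_j=0$ for the other unsplit slots. Slot $j$ splits with probability at least $a_gy_j/2$, by (9) or by fairness.

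Let primes denote values after the round. On a valid trajectory, $\phi_j'/\phi_j\ge1-2y_j$, and $2y_j\le\rho\le1/2$. Concavity of the logarithm gives

$$\log\frac{\ell_g}{\ell_g'}=-\log\Big(1-a_g+a_g\prod_j\frac{\phi_j'}{\phi_j}\Big)\le-a_g\sum_j\log(1-2y_j)\le4a_g\sum_jy_j.$$

The round's charge is therefore at least $(\Phi-\Phi')/8$. Sum through the first round that takes $\Phi$ below $G/(4K)$. The total charge is at least $G/(32K)$.

In both cases, the charge is $\Omega(G/K^3)=\Omega(N/(K^5\log N))$. Lemma 9 proves Theorem 5. ∎

## D REFINING A DETERMINISTIC SCHEDULE

We prove Proposition 7, assuming that its right side is finite. Under a deterministic policy, each output determines its trajectory. Reaching a given reachable context $x_C$ is exactly the event $X_C=x_C$.

Fix such a context of positive target probability, and let $I$ be the next batch of $\pi$, of size $d$. Order $I$ uniformly at random. Let $\mathcal L_c$ be the expected divergence between the target and model heads of the next coordinate, after revealing the first $c$ coordinates under $P(\cdot\mid x_C)$. The chain rule gives

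$$\sum_{c=0}^{d-1}\mathcal L_c=\mathrm{KL}\big(P(X_I\mid x_C)\,\|\,R(X_I\mid x_C)\big)=:B(x_C).$$

Let $J\le r$ be the least positive integer with $q^J\ge d$. Set $c_0=0$ and $c_J=d$. For $1\le j<J$, choose $c_j$ to minimize $\mathcal L_c$ over the window

$$\lfloor q^j/2\rfloor\le c<q^j.$$

These windows are disjoint, exclude zero, and have at least $q^j/2$ elements.

Split the ordered batch at these cut points. By symmetry, every coordinate in the piece following $c_j$ has expected head divergence $\mathcal L_{c_j}$. That piece has at most $q^{j+1}$ coordinates. Thus the expected sum of head divergences is at most

$$\sum_{j=0}^{J-1}q^{j+1}\mathcal L_{c_j}\le2qB(x_C).$$

Fix an order that attains this bound. Doing so at every context defines $\pi'\in\Pi_{Lr}$; where the starting context is $P$-null, finish in one round.

The expected sum of $B(x_C)$ over the original rounds is $\mathrm{KL}(P\|R)$, again by the chain rule. Hence

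$$\mathbb E_P\log\frac{Q_P^{\pi'}(X)}{Q_R^{\pi'}(X)}\le2q\,\mathrm{KL}(P\|R).$$

Each exact head used by $\pi'$ conditions on at least the information used by $\pi$. Conditioning reduces entropy, so $\mathrm{KL}(P\|Q_P^{\pi'})\le\mathrm{KL}(P\|Q_P^\pi)$. Adding the two inequalities proves the proposition. ∎

## E PROOF OF THE FINITE DETERMINISTIC-TARGET LOWER BOUND

### E.1 KEYS AND RARE ERASURES

The target has $G$ independent chains, each with $L$ stages. A stage has $m$ groups, indexed by $\{0,1\}^k$. Its coordinates are also partitioned into $k$ classes, and every class meets every group in $q^r$ coordinates.

A target symbol is a pair of bits (flag, share). The fifth symbol, $\bot$, has target probability zero. All shares are independent and fair.

Stage $\ell$ has a key $Z_\ell\in\{0,1\}^k$. Set $Z_1=0$. Each bit of $Z_{\ell+1}$ is the parity of the shares in the corresponding class of stage $\ell$. A coordinate has flag $1$ exactly when its group index equals its stage's key. Revealing the stages in order is exact, so $P\in\mathcal D_{N,L}$.

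Put $b=1-e^{-B/(GLm)}\ge B/(2GLm)$. The model first samples from $P$. Independently, each group draws an erasure rate. This rate is $0$ with probability $1-b$, and is $\theta_i=q^{-i}/2$ with probability $b/r$ for each $0\le i<r$. Each coordinate is then replaced by $\bot$, independently, at its group's rate.

Since $R\ge(1-b)^{GLm}P$, we have $\mathrm{KL}(P\|R)\le B$.

Take $\mathcal V=\operatorname{supp}P$. At a valid context, the erasure rates and the underlying target sample remain independent. A head in a group with $c$ visible coordinates emits $\bot$ with probability

$$p(c)=\frac{\mathbb E[\theta(1-\theta)^c]}{\mathbb E(1-\theta)^c}\ge\frac br\sum_{i<r}\theta_i(1-\theta_i)^c.\tag{10}$$

Otherwise it draws from the target head.

### E.2 MOST CHAINS MUST RESPECT THE ORDER OF STAGES

Call stage $\ell\ge2$ *locked* if every class of stage $\ell-1$ has an unrevealed coordinate. A group is *untouched* if none of its coordinates is visible.

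The visible shares preceding a locked stage are independent of its key. Different keys depend on disjoint sets of shares. Therefore, if all visible flags in a locked stage are zero, its key is conditionally uniform on the untouched groups.

Every chain starts *regular*. At a valid context, classify the selections in each locked stage of a regular chain as follows.

- A *gamble* selects coordinates in at least two untouched groups.
- A *probe* selects coordinates in exactly one untouched group. It *succeeds* if the first selected coordinate in that group has flag $1$.

A chain ceases to be regular after a gamble or a successful probe. On a valid trajectory, all flags in a group agree. Thus a locked stage of a regular chain has at most $K$ touched groups, and all its visible flags are zero.

In a gamble, take one selected coordinate from each of two untouched groups. Independently, each is erased or has flag $1$ with probability at least $1/m$. If both events occur, the context is invalid. By Lemma 9, a valid output with at least $G/4$ gambling chains has probability at most $e^{-G/(4m^2)}=e^{-u}$.

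There are at most $GLK$ probes. Each succeeds with conditional probability at most $1/(m-K)\le1/(31LK)$. The number of successes is stochastically dominated by a binomial variable of mean $G/31$. It is at least $G/4$ with probability at most

$$\exp\big(-G/4+(e-1)G/31\big)\le e^{-u}.$$

Outside events of total probability $2e^{-u}$, every valid trajectory therefore has at least $G/2$ chains that remain regular throughout.

### E.3 EACH STAGE PAYS SEPARATELY

Fix such a chain. Put $\tau_0=0$, and let $\tau_\ell$ be the first round after which some class of stage $\ell$ is fully visible.

After round $\tau_{\ell-1}$, at least $m-K\ge m/2$ groups of stage $\ell$ are untouched. Each has at least $q^r$ visible coordinates after round $\tau_\ell$. Consequently

$$k_\ell:=\tau_\ell-\tau_{\ell-1}\ge1,\qquad\sum_{\ell=1}^Lk_\ell\le K.$$

This is impossible if $K<L$, which proves the last assertion of Proposition 8.

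Now apply Lemma 9 with a charge $p(c)$ for each draw. Consider one of these untouched groups during its $k_\ell$ rounds. Its visible count starts at zero, ends at $q^r$ or more, and takes at most $k_\ell-1$ intermediate values. It therefore skips at least $r+1-k_\ell$ of the intervals

$$[q^i,q^{i+1}),\qquad0\le i<r.$$

A round that skips interval $i$ starts with $c<q^i$ and draws at least $(q-1)q^i$ coordinates in the group. Since $(1-\theta_i)^c\ge1/2$, term $i$ of (10) contributes a charge of at least $b(q-1)/(4r)$. Different intervals use different terms, so their contributions add.

Summing over groups, stages and regular chains gives total charge at least

$$\frac G2\cdot\frac m2\cdot\frac{b(q-1)}{4r}\sum_{\ell=1}^L(r+1-k_\ell)\ge\frac{B(q-1)\big(L(r+1)-K\big)}{32Lr},$$

whenever $K<L(r+1)$. Otherwise (4) is trivial. Lemma 9 and E.2 prove (4). ∎

The model can also be made positive by mixing in a sufficiently small amount of uniform noise. The divergence and the heads at valid contexts vary continuously, and there are finitely many deterministic policies. Both bounds therefore change by arbitrarily little.

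## F COMBINING THE DETERMINISTIC-TARGET BOUNDS

For $P\in\mathcal D_{N,L}$ and $q^r\ge N$, Proposition 7 and Pinsker's inequality give

$$d_{Lr}(P,R)\le\sqrt{q\,\mathrm{KL}(P\|R)}.\tag{11}$$

Fix an integer $u\ge1$ with $3e^{-u}<1-\varepsilon$.

**Fixed depth.** Let $r=\lfloor K/L\rfloor$. Taking $q=\lceil N^{1/r}\rceil$ in (11) gives $B^*\ge\varepsilon^2/(2N^{1/r})$.

For the converse, $GLmk$ is a constant in Proposition 8. Take the largest admissible $q$, which is $\Theta(N^{1/r})$, and set $B=32Lru/(q-1)$. This is at most one for large $N$. Since $L(r+1)-K\ge1$, the error in (4) is at least $1-3e^{-u}>\varepsilon$. This proves Theorem 6(a).

**Growing depth.** For the upper bound, take $q=\lfloor\varepsilon^2/B\rfloor\ge4$ and $r=\lceil\log_qN\rceil$ in (11). Here $\log q=\Theta_\varepsilon(\log(1/B))$.

For the lower bound, take

$$q=1+\lceil64u/B\rceil,\qquad r=\Big\lfloor\frac{\log N}{9\log q}\Big\rfloor.$$

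If $r\ge1$, put $K=\lfloor L(r+1)/2\rfloor\le L\log N$. Since $L\le N^{1/8}$,

$$GLmk=O_\varepsilon(L^7\log^4N)\le N^{8/9},\qquad q^r\le N^{1/9}$$

for all large $N$. Proposition 8 applies, and the last term in (4) is at most $e^{-B(q-1)/64}\le e^{-u}$. Hence $K^*>L(r+1)/2$.

If $r=0$, it suffices to show $K^*\ge L$. This is trivial for $L=1$. Otherwise use the last assertion of Proposition 8 at depth $L-1$, with its parameters $r$ and $q$ set to $1$ and $2$.

In both cases $K^*\ge L(r+1)/2$, and $r+1=\Theta_\varepsilon(1+\log N/\log(1/B))$. This proves Theorem 6(b). ∎
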